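\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\VC}{VC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Sample-Efficient Agnostic Boosting by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

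\begin{document}
\maketitle

\begin{abstract}
An agnostic booster turns a weak learner, which recovers only a $\gamma$ fraction of the best achievable correlation, into a learner with excess error $\eps$. Ghai and Singh (2024) proved that an efficient booster can do so with $\widetilde O((\log|\cB|)/\gamma^3\eps^3)$ samples, where $\cB$ is the class of weak hypotheses. Their proof uses martingale inequalities to control a recursively resampled, second-order estimate of a gradient.

We prove this guarantee in about a page, for a simpler algorithm, using Taylor's theorem, Chernoff--Hoeffding bounds and a union bound. The algorithm boosts the absolute loss on one fixed sample and then chooses a threshold. The number of weak learner calls drops to $O(1/\gamma^2\eps^2)$. Replacing the union bound by a textbook Rademacher bound shows that the same algorithm needs only $\widetilde O(\VC(\cB)/\gamma^2\eps^2)$ samples, which is optimal up to logarithmic factors.
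\end{abstract}

\section{Introduction}

About $(\log|\cH|)/\eps^2$ examples are enough to identify a classifier within $\eps$ of the best in a finite class $\cH$, whatever the labels may be. Finding that classifier is usually intractable. Boosting \citep{schapire90} replaces the search by repeated calls to a weak learner, which returns crude rules from a base class $\cB$. One would like to know how many examples this replacement costs.

\paragraph{Realizable boosting.}
When some classifier in $\cH$ is perfect, counting gives a good answer \citep{blumer87}. There are at most $|\cB|^T$ majority votes of $T$ weak hypotheses, so a vote that fits about $(T\log|\cB|)/\eps$ examples has error at most $\eps$. The factor is $1/\eps$ rather than $1/\eps^2$ because the error is nonnegative and needs to be known only up to a constant factor.

\paragraph{Agnostic boosting.}
With arbitrary labels, the error must be known to additive accuracy $\eps$, and the known efficient boosters run for $T\approx1/\gamma^2\eps^2$ rounds. Direct counting then asks for $(T\log|\cB|)/\eps^2$ examples, which grows as $1/\eps^4$. \citet{gs24} reached $1/\eps^3$ with an algorithm and an analysis designed to avoid uniform convergence over the class of votes. We show that counting gives their bound after all, once it is applied to the right quantity.

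\begin{table}[t]
\centering
\small
\begin{tabular}{lcc}
\toprule
 & Samples $n$ & Weak learner calls\\
\midrule
\citet{kk09} & $L/\gamma^4\eps^4$ & $1/\gamma^2\eps^2$\\
\citet{bchm20} & $L/\gamma^4\eps^6$ & $1/\gamma^2\eps^2$\\
\citet[Theorem 4]{gs24} & $L/\gamma^3\eps^3$ & $L/\gamma^2\eps^2$\\
\citet[Theorem 9]{gs24} & $L/\gamma^3\eps^3+L^3/\gamma^2\eps^2$ & $1/\gamma^2\eps^2$\\
\citet{chps25} & $L/\gamma^2\eps^2$ & exponential in $n$\\
\citet{chp26} & $L/\gamma^2\eps^2$ & $n^{m+3}$\\
\midrule
Theorem~\ref{thm:main} (counting) & $L/\gamma^3\eps^3$ & $1/\gamma^2\eps^2$\\
Theorem~\ref{thm:vc} (same algorithm) & $L/\gamma^2\eps^2$ & $1/\gamma^2\eps^2$\\
\bottomrule
\end{tabular}
\caption{The cost of excess error $\eps$, up to polylogarithmic factors. Here $L=\log|\cB|$, and $m$ is the sample size of the weak learner. The first two rows are as tabulated by \citet{gs24}. The two algorithms of da Cunha et al.\ tolerate any additive error $\eps_0<\gamma$ in the weak learner; the other rows take $\eps_0=O(\gamma\eps)$.}
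\label{tab:rates}
\end{table}

\subsection{Contributions and techniques}

\textbf{Contribution 1: An elementary proof of the cubic bound.}
Let $f$ be the average of the weak hypotheses, scaled by $1/\gamma$. Write $z=yf(x)$ for its margin and $v=\max\{z-1,0\}$ for its \emph{overshoot}. Boosting the absolute loss makes the training average of
\[
1-|y-f(x)|=z-2v
\]
nearly as large as the correlation of the best classifier. Thresholding $f$ gives a classifier whose correlation is at least the population mean of $z-v$. So training charges for the overshoot twice, and prediction pays for it only once.

The term $z$ is linear in $f$, so it generalizes as soon as the members of $\cB$ do. The term $v$ is nonnegative, and we can afford to underestimate it by a factor of two. It can therefore be counted at the realizable rate. Since $v\le1/\gamma$, this takes
\[
\frac{T\log|\cB|}{\gamma\eps}\approx\frac{\log|\cB|}{\gamma^3\eps^3}
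\]
examples. The recursive resampling, second-order estimator, Freedman inequality and branching step of \citet{gs24} are no longer needed.

\medskip\noindent
\textbf{Contribution 2: The near-optimal bound.}
The same algorithm also admits a standard margin analysis. This gives $\widetilde O(\VC(\cB)/\gamma^2\eps^2)$ samples with $O(1/\gamma^2\eps^2)$ calls (Theorem~\ref{thm:vc}), and closes the gap to empirical risk minimization left open by \citet{gs24}. We know of no earlier proof of this bound for a booster that is polynomial in all parameters and uses no additional unlabeled data. The proof of Theorem~\ref{thm:main} does not depend on this result.

\section{Related work}

Agnostic boosting was introduced by \citet{blm01}. The weak learning condition used here, and boosting by relabeling, go back to \citet{kk09} and \citet{feldman10}.

Three later papers bear on the theorem of \citet{gs24}. \citet{gs25} give a short proof of a near-optimal bound on \emph{labeled} examples. That proof draws order $1/\gamma^4\eps^4$ unlabeled examples, and their cubic bound on the total uses the earlier resampling scheme. \citet{chps25} prove a lower bound of $\widetilde\Omega(\VC(\cB)/\gamma^2\eps^2)$ and match it by enumerating all labelings of the sample. \citet{chp26} reduce the running time, but the weak learner's sample size remains in the exponent. Neither of these last two results gives the bound on the number of calls in the theorem we prove.

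The closest work to ours is that of \citet{bchm20}. Our training loop is an instance of their reduction from boosting to online convex optimization, with a particular online learner written out. An in-expectation form of Lemma~\ref{lem:train} is implicit in their proof, although they extract from it only the correlation of a randomized vote. \citet{hs21} also boost a smoothed loss over weak hypotheses scaled by $1/\gamma$. Minimizing the absolute loss and then choosing a threshold is the method of \citet{kkms08}. \citet{gs25} split a potential into a term linear in the ensemble and a remainder, and they too use a potential of the form $\sqrt{1+u^2}$. They estimate their remainder from unlabeled data.

What we add is the observation that the absolute loss leaves a spare factor of two on the nonlinear term, so that counting suffices. The proof of Theorem~\ref{thm:vc} follows the margin theory of \citet{sfbl98} and \citet{kp02}.

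\section{Problem setting}

Let $\cD$ be a distribution on $\cX\times\{\pm1\}$. For a bounded function $g:\cX\to\mathbb R$, put $\corr_\cD(g)=\E_{(x,y)\sim\cD}[yg(x)]$. A classifier $h$ errs with probability $(1-\corr_\cD(h))/2$, so we work with correlation throughout. Fix classes $\cH,\cB\subseteq\{\pm1\}^\cX$, and let $h^*$ maximize $\corr_\cD$ over $\cH$. We use the same weak learning condition as \citet{gs24}.

\begin{definition}[Agnostic weak learner]\label{def:wl}
Let $\gamma\in(0,1]$. An algorithm is a \emph{$\gamma$-agnostic weak learner} with tolerance $\eps_0$, failure probability $\delta_0$ and sample size $m$ if the following holds for every distribution $\cD'$ on $\cX\times\{\pm1\}$. From $m$ independent draws from $\cD'$, it returns some $W\in\cB$ that satisfies, with probability at least $1-\delta_0$,
\[
\corr_{\cD'}(W)\ge\gamma\max_{h\in\cH}\corr_{\cD'}(h)-\eps_0 .
\]
\end{definition}

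\section{The algorithm and main results}

\textbf{Notation.}
We write $\hE$ for the average over the training set $\hD$, and $\corr_{\hD}(g)=\hE[yg(x)]$. We set $\sign(0)=1$, and let $\clip(z)$ be the point of $[-1,1]$ nearest to $z$.

\medskip\noindent
\textbf{Potential function.}
For a run of $T$ rounds, we smooth the absolute value to $\psi(u)=\sqrt{T+u^2}$. Since $\psi'(u)=u/\sqrt{T+u^2}$ and $\psi''(u)=T/(T+u^2)^{3/2}$, we have
\begin{equation}\label{eq:psi}
\psi(0)=\sqrt T,\qquad \psi(u)\ge|u|,\qquad |\psi'(u)|\le1,\qquad \psi''(u)\le1/\sqrt T .
\end{equation}

\begin{algorithm}[ht]
\caption{Agnostic boosting with the absolute loss}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} a sampler for $\cD$; a $\gamma$-agnostic weak learner with sample size $m$; integers $T,S,S_0$.
\STATE Draw a training set $\hD$ of $S$ examples from $\cD$, and set $H_0=0$.
\FOR{$t=1$ to $T$}
\STATE Let $r_t(x,y)=\psi'\bigl((t-1)\gamma y-H_{t-1}(x)\bigr)\in[-1,1]$.
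\STATE Define $\cD_t$: pick $(x,y)$ uniformly from $\hD$, and replace $y$ by a random sign with mean $r_t(x,y)$.
\STATE Run the weak learner on $m$ draws from $\cD_t$ to get $W_t$, and set $H_t=H_{t-1}+W_t$.
\ENDFOR
\STATE Draw a validation set $\hD_0$ of $S_0$ fresh examples from $\cD$.
\STATE \textbf{Output} the classifier $\overline h\in\{\sign(H_T-k):k=-T,\dots,T\}$ with the largest correlation on $\hD_0$.
\end{algorithmic}
\end{algorithm}

\noindent
\textbf{Description of the algorithm.}
Algorithm~\ref{alg} tries to keep the vote $H_t(x)$ close to $t\gamma y$. In each round, the weak learner sees the training points labeled by a softened sign of the current residual. Points are relabeled and never reweighted. Apart from the weak learner calls and the sampling of their inputs, the algorithm takes $O(T(S+S_0))$ arithmetic operations and evaluations of weak hypotheses.

\subsection{Main result for finite base classes}

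\begin{theorem}\label{thm:main}
Let $\cB$ be finite and $\eps,\delta\in(0,1)$. Put $\alpha=\eps/6$ and
\[
T=\left\lceil\frac{9}{\gamma^2\alpha^2}\right\rceil,\qquad
S=\left\lceil\frac{2T}{\gamma\alpha}\ln\frac{4|\cB|}{\delta}\right\rceil,\qquad
S_0=\left\lceil\frac{2}{\alpha^2}\ln\frac{6T}{\delta}\right\rceil .
\]
For every $\cD$ and every weak learner as in Definition~\ref{def:wl}, with probability at least $1-T\delta_0-3\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:goal}
\corr_\cD(\overline h)\ge\max_{h\in\cH}\corr_\cD(h)-\frac{\eps_0}{\gamma}-\eps .
\end{equation}
The algorithm makes $T=O(1/\gamma^2\eps^2)$ weak learner calls and draws $S+S_0=O(\log(2|\cB|/\delta)/\gamma^3\eps^3)$ examples from $\cD$.
\end{theorem}

The main theorem of \citet[Theorem 4]{gs24} gives, for their algorithm, a gap of $2\eps_0/\gamma+\eps$ with probability $1-10T\delta_0-10T\delta$. It uses $T=\widetilde O((\log|\cB|)/\gamma^2\eps^2)$ calls and $\widetilde O((\log|\cB|)/\gamma^3\eps^3)$ examples. Theorem~\ref{thm:main} meets or improves each of these bounds under the same assumptions. It also contains the trade-off in their Theorem 9, without the extra $(\log|\cB|)^3$ term. The change of algorithm is part of the simplification; we do not reanalyze theirs.

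\subsection{Near-optimal rate and infinite classes}

\begin{theorem}\label{thm:vc}
Let $\cB$ have finite VC dimension, and choose $T$ and $S_0$ as in Theorem~\ref{thm:main}. There is a choice of $S$ with
\[
S+S_0=O\left(\frac{\VC(\cB)}{\gamma^2\eps^2}+\frac1{\eps^2}\log\frac{2}{\gamma\eps\delta}\right)
\]
for which Algorithm~\ref{alg} satisfies \eqref{eq:goal} with probability at least $1-T\delta_0-3\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:vc}. Since $\VC(\cB)\le\log_2|\cB|$, the theorem also applies to finite classes.

\section{Analysis}

This section contains the whole proof of Theorem~\ref{thm:main}. We use Hoeffding's inequality \citep{hoeffding63}: an average of $n$ independent $[-1,1]$-valued variables exceeds its mean by more than $a>0$ with probability at most $e^{-na^2/2}$, and the same bound holds below the mean.

Let
\[
\cF=\Bigl\{\frac{b_1+\dots+b_T}{\gamma T}:b_1,\dots,b_T\in\cB\Bigr\},\qquad f=\frac{H_T}{\gamma T}\in\cF .
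\]
For $g\in\cF$, define the overshoot $v_g(x,y)=\max\{yg(x)-1,\,0\}$, which lies in $[0,1/\gamma]$.

\begin{lemma}[Training]\label{lem:train}
For every training set $\hD$, with probability at least $1-T\delta_0$,
\[
\corr_{\hD}(f)-2\hE[v_f]\ge\corr_{\hD}(h^*)-\eps_0/\gamma-\alpha .
\]
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
With probability at least $1-2\delta$, both of the following hold.
\begin{enumerate}
\item[I.] $|\corr_\cD(g)-\corr_{\hD}(g)|\le\alpha$ for all $g\in\cF\cup\{h^*\}$.
\item[II.] $\E_\cD[v_g]\le2\hE[v_g]+\alpha$ for all $g\in\cF$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
With probability at least $1-\delta$, we have $\corr_\cD(\overline h)\ge\E_\cD[\clip(yf(x))]-2\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All three lemmas hold with probability at least $1-T\delta_0-3\delta$. Since $\clip(yf)\ge\min\{yf,1\}=yf-v_f$, we then have
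\begin{align*}
\corr_\cD(\overline h)
&\ge\corr_\cD(f)-\E_\cD[v_f]-2\alpha &&\text{(Lemma~\ref{lem:round})}\\
&\ge\corr_{\hD}(f)-2\hE[v_f]-4\alpha &&\text{(Lemma~\ref{lem:count}, I and II)}\\
&\ge\corr_{\hD}(h^*)-\eps_0/\gamma-5\alpha &&\text{(Lemma~\ref{lem:train})}\\
&\ge\corr_\cD(h^*)-\eps_0/\gamma-6\alpha &&\text{(Lemma~\ref{lem:count}, I).}
\end{align*}
This is \eqref{eq:goal}. The bounds on calls and examples follow from the choice of $T$, $S$ and $S_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:train}]
Given the past, $\cD_t$ is a fixed distribution with $\corr_{\cD_t}(h)=\hE[r_th]$ for every $h$. So with probability at least $1-T\delta_0$, every round has $\hE[r_tW_t]\ge\gamma\hE[r_th^*]-\eps_0$. As $|r_t|\le1$, this gives
\[
\hE[r_t(\gamma y-W_t)]\le\gamma\hE[r_t(y-h^*)]+\eps_0\le\gamma\hE|y-h^*|+\eps_0 .
\]
Let $R_t=t\gamma y-H_t(x)$. Then $r_t=\psi'(R_{t-1})$, and $R_t-R_{t-1}=\gamma y-W_t$ lies in $[-2,2]$. By Taylor's theorem and \eqref{eq:psi},
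\[
\psi(R_t)\le\psi(R_{t-1})+r_t(\gamma y-W_t)+2/\sqrt T .
\]
Average over $\hD$ and sum over $t$. Since $\psi(R_0)=\sqrt T$ and $\psi(R_T)\ge|R_T|=\gamma T|y-f|$, dividing by $\gamma T$ gives
\[
\hE|y-f|\le\hE|y-h^*|+\frac{\eps_0}{\gamma}+\frac{3}{\gamma\sqrt T}.
\]
The last term is at most $\alpha$. Finally, substitute $|y-f|=|1-yf|=1-yf+2v_f$ and $|y-h^*|=1-yh^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
I. Since $T\gamma\alpha\ge1$, we have $S\gamma^2\alpha^2/2\ge\ln(4|\cB|/\delta)$. By Hoeffding's inequality and a union bound, $|\corr_\cD(h)-\corr_{\hD}(h)|\le\gamma\alpha$ for all $h\in\cB\cup\{h^*\}$, except with probability $2(|\cB|+1)\cdot\delta/(4|\cB|)\le\delta$. Each $g\in\cF$ is $1/\gamma$ times an average of members of $\cB$, so part I follows by linearity.

II. Fix $g\in\cF$. We have $\gamma v_g\in[0,1]$, and $e^{-u}\le1-u/2$ on $[0,1]$. By independence of the $S$ examples,
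\[
\E\exp\bigl(-S\gamma\,\hE[v_g]\bigr)\le\bigl(1-\gamma\E_\cD[v_g]/2\bigr)^S\le\exp\bigl(-S\gamma\,\E_\cD[v_g]/2\bigr).
\]
Markov's inequality now gives
\[
\Pr\bigl[\E_\cD[v_g]-2\hE[v_g]>\alpha\bigr]\le e^{-S\gamma\alpha/2}\le(\delta/|\cB|)^T .
\]
There are at most $|\cB|^T$ functions in $\cF$, so part II fails with probability at most $\delta^T\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For $\theta$ uniform on $[-1,1]$, we have $\E_\theta[y\sign(f(x)-\theta)]=\clip(yf(x))$. Hence some $\theta\in[-1,1]$ satisfies $\corr_\cD(\sign(f-\theta))\ge\E_\cD[\clip(yf)]$. Because $H_T$ is integer valued, $\sign(f-\theta)=\sign(H_T-\lceil\gamma T\theta\rceil)$, which is one of the $2T+1$ candidates for $\overline h$.

The candidates are independent of $\hD_0$. By Hoeffding's inequality, $\hD_0$ estimates all their correlations to within $\alpha$, except with probability $2(2T+1)e^{-S_0\alpha^2/2}\le\delta$. In that case $\overline h$ is within $2\alpha$ of the best candidate.
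\end{proof}

\section{Conclusion}

The cubic sample bound for agnostic boosting follows from boosting the absolute loss on a single sample and counting ensembles. The same algorithm is sample optimal up to logarithmic factors. We do not know whether its $O(1/\gamma^2\eps^2)$ weak learner calls are necessary.

\appendix
\section*{Appendix}

\paragraph{Limitations.}
Like the algorithm of \citet{gs24}, Algorithm~\ref{alg} must know $\gamma$, calls the weak learner on distributions supported on the sampled points, and loses a term of order $\eps_0/\gamma$. The much slower algorithms of \citet{chps25,chp26} avoid this last term, and their rates improve when the best classifier has small error.

\section{Proof of the near-optimal rate}\label{app:vc}

For a class $\cG$ of real functions of $(x,y)$, let
\[
\mathfrak R(\cG)=\E\sup_{g\in\cG}\frac1S\sum_{i=1}^Ss_i\,g(x_i,y_i),
\]
where the examples are independent draws from $\cD$ and the $s_i$ are independent uniform signs. Under the usual measurability conventions, the following facts are standard. For the first two see \citet[Theorem 3.3 and Lemma 5.7]{mrt18}, and for the third see \citet[Section 3]{bbl05}.
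\begin{enumerate}
\item[(a)] If the members of $\cG$ take values in $[-1,1]$, then with probability at least $1-\delta$, every $g\in\cG$ satisfies $\hE[g]-\E_\cD[g]\le2\mathfrak R(\cG)+\sqrt{2\ln(1/\delta)/S}$.
\item[(b)] If $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $\mathfrak R(\{\varphi\circ g:g\in\cG\})\le\mathfrak R(\cG)$.
\item[(c)] There is a universal constant $C$ such that $\mathfrak R(\cB)\le C\sqrt{\VC(\cB)/S}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Lemmas~\ref{lem:train} and~\ref{lem:round} use neither the value of $S$ nor the finiteness of $\cB$, so only Lemma~\ref{lem:count} must be replaced. Take
\[
S=\left\lceil\frac{4C^2\VC(\cB)}{\gamma^2\alpha^2}+\frac{2\ln(1/\delta)}{\alpha^2}\right\rceil,
\qquad
\cG=\{(x,y)\mapsto\clip(yg(x)):g\in\cF\}.
\]
The products $s_iy_i$ are again independent uniform signs, so (b) gives $\mathfrak R(\cG)\le\mathfrak R(\cF)$. A linear function of an average of members of $\cB$ is at most its maximum over $\cB$. Hence $\mathfrak R(\cF)\le\mathfrak R(\cB)/\gamma$, which is at most $\alpha/2$ by (c).

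By (a) and Hoeffding's inequality, with probability at least $1-2\delta$,
\[
\E_\cD[\clip(yf)]\ge\hE[\clip(yf)]-2\alpha
\qquad\text{and}\qquad
\corr_{\hD}(h^*)\ge\corr_\cD(h^*)-\alpha .
\]
Also $\clip(yf)\ge yf-2v_f$. Together with Lemmas~\ref{lem:round} and~\ref{lem:train}, these give, with probability at least $1-T\delta_0-3\delta$,
\begin{align*}
\corr_\cD(\overline h)
&\ge\hE[\clip(yf)]-4\alpha
\ge\corr_{\hD}(f)-2\hE[v_f]-4\alpha\\
&\ge\corr_{\hD}(h^*)-\eps_0/\gamma-5\alpha
\ge\corr_\cD(h^*)-\eps_0/\gamma-\eps .\qedhere
\end{align*}
\end{proof}

\end{document}
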